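# Optimal Accuracy of SPSA with Two Measurements under Arbitrary Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize $f(x)=\mathrm E F(x,w)$, $x\in\mathbb R^q$, under a Lyapunov condition, using values of $F$ with added noise. The noise may be biased and may depend on the past, but not on the current perturbation or the current $w$. It either has a bounded moment of some order $\rho\in(0,2]$, or has no moments and is only bounded with a fixed positive conditional probability. If the functions $F(\cdot,w)$ have Lipschitz gradients and are uniformly bounded, together with these gradients, at the minimum point, a modified SPSA algorithm has error of order $(q^2/n)^{1/4}$. This is the optimal order for Gaussian noise, with no logarithmic loss. If only $f$ is smooth, $F-f$ grows at most quadratically and $0<\rho<2$, the minimax error for large $n$ is greater by exactly the order $(\ln n/\ln\ln n)^{(2-\rho)/4}$. For the quadratic Lyapunov function the constants do not depend on $q$.

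**Key–Words:** Stochastic optimization, SPSA, Arbitrary noise, Heavy tails, Minimax rate

## 1 Introduction

Measurements of a loss often contain two kinds of randomness. One is internal to the system and has to be averaged, since the objective is a mean value. The other is an external disturbance, about which little is known.

Simultaneous perturbation stochastic approximation (SPSA) [2, 3, 4] cancels a biased disturbance by randomizing the measurement points. It is linear in the observations, so heavy tails slow it down. Medians and fixed clipping suppress the tails, but they distort the internal randomness and can move the limit away from the minimum. We determine how much accuracy has to be lost in this conflict.

### 1.1 Previous Work

Granichin and Vakhitov [1] studied SPSA with two measurements when the noise has a moment of order $\rho\in(1,2]$. Even when their constants $c_1,c_2$ vanish, their recursion for $\mathrm E\|\hat\theta_n-\theta_\star\|_\rho^\rho$ has a free term of order $\alpha_n\beta_n+(\alpha_n/\beta_n)^\rho$, where $\alpha_n$ is the gain and $\beta_n$ is the perturbation size. Balancing it with $\alpha_n\asymp1/n$ gives $n^{-(\rho-1)/(\rho+1)}$. We change the update rule, obtain the optimal order $n^{-\rho/4}$, and remove the restriction $\rho>1$.

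For $F=f$ and noise with a second moment, the minimax mean square error on smooth strongly convex functions has order $q/\sqrt n$; see Akhavan et al. [5] and the earlier papers [2, 6]. Sharp rates for higher smoothness are found in [7, 8]. Heavy-tailed sample functions, which form a different model, are treated in [9, 10], with rates that deteriorate as $\rho\to1$. Kornilov et al. [11] avoid this deterioration for symmetric noise. For gradient observations, symmetrization is studied in [12], and Diakonikolas et al. [13] consider internal noise together with independent outliers that have no moments. To our knowledge, the optimal rate in the model of [1] has not been established for $\rho<2$.

Several of our tools are borrowed. Division by an empirical characteristic function is standard in deconvolution [14]. Gassiat, Le Corff and Lehéricy [15] use cross-multiplied characteristic functions and polynomials of degree about $\ln n/\ln\ln n$ in density deconvolution. We also use randomized telescoping sums [16], spherical smoothing [17] and expanding truncations [18]. The lower bound uses Assouad's method [19] with the radial cutoff of [7].

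Sections 2 and 3 describe the problem and the algorithm. Section 4 states the two theorems, and Section 5 proves them.

## 2 The Problem Statement and Main Assumptions

Let $F:\mathbb R^q\times\mathbb W\to\mathbb R$ be measurable. At iteration $n$ we choose two points and observe
$$y_n^\pm=F(x_n^\pm,w_n^\pm)+v_n^\pm. \tag{1}$$
The aim is to estimate the minimum point $\theta_\star$ of $f(x)=\int F(x,w)\,\mathrm P_w(dw)$.

We write $\|\cdot\|$ for the Euclidean norm and put $\xi_n=v_n^+-v_n^-$. The Lyapunov function is
$$V(x)=\|x-\theta_\star\|_r^r,\qquad r\in(1,2].$$
In [1] the exponent $r$ equals the order of the noise moment. Here the two are unrelated.

**A.1** $\langle\nabla V(x),\nabla f(x)\rangle\ge\mu V(x)$ for all $x$, with $\mu>0$.

**A.2** For all $w,w'$, the gradient $\nabla_xF(\cdot,w)$ is $M$-Lipschitz, $\|\nabla_xF(\theta_\star,w)\|\le G$, and $|F(\theta_\star,w)-F(\theta_\star,w')|\le G$.

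**A.3** The pairs $(w_n^+,w_n^-)$ have the same joint law for all $n$, with both marginals $\mathrm P_w$. Let $\mathcal F_n$ be generated by all random variables of the first $n$ iterations. The following three objects are mutually independent: the collection $(\mathcal F_{n-1},v_n^+,v_n^-)$, the pair $(w_n^+,w_n^-)$, and the randomization drawn by the algorithm at iteration $n$.

Up to equivalence of norms, these are the structural assumptions of [1], with the joint law and the independence made explicit. Both independent and equal $w_n^\pm$ are allowed. We shall also replace A.2 by the following condition, which it implies with a larger $G$.

**A.2′** The gradient $\nabla f$ is $M$-Lipschitz, and $|F(x,w)-f(x)|\le G(1+\|x-\theta_\star\|^2)$ for all $x,w$.

The size of the noise is restricted, uniformly in $n$, by one of two conditions.

**N$_\rho$** ($0<\rho\le2$): $\mathrm E|\xi_n|^\rho\le\sigma^\rho$.

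**N$_0$**: $\mathrm P\{|\xi_n|\le\sigma\mid\mathcal F_{n-1}\}\ge p$ almost surely, with $p\in(0,1)$.

Under N$_0$ most of the measurements may be arbitrarily large outliers. We put $\bar\rho=\rho$ if $\rho>0$, and $\bar\rho=2$ if $\rho=0$.

## 3 Algorithm

Choose $\theta_0\in\mathbb R^q$, $R_0>0$ and $p_0\in(0,1)$. Set
$$M_r=q^{1/r-1/2}M,\qquad \alpha=\min\Big\{\frac1\mu,\Big(\frac{\mu}{4M_r^r}\Big)^{1/(r-1)}\Big\},\qquad \gamma=1-\frac{\alpha\mu}8 .$$
Let $\Theta_k$ be the ball of radius $R_0k^{1/5}$ around $\theta_0$, in the Euclidean norm if $r=2$ and in the maximum norm if $r<2$.

The iterations are grouped into series $k=1,2,\dots$ of lengths $N=N_k=\lceil q^2\gamma^{-4k}\rceil$. In series $k$, with independent $\Delta_n$ uniform on the unit sphere,
$$\begin{cases}x_n^\pm=\theta_{k-1}\pm\beta_n\Delta_n,\\ Z_n=y_n^+-y_n^-,\\ \theta_k=\mathrm{Proj}_{\Theta_k}(\theta_{k-1}-\alpha\hat g_k).\end{cases}\tag{2}$$
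The last line is executed once, at the end of the series. The estimate $\hat\theta_n$ is the latest $\theta_k$ available after $n$ iterations.

It remains to define $\beta_n$ and $\hat g_k$. All sums over $n$ run over the current series. Let $\hat\tau$ be the least of the numbers $1,2,4,\dots$ such that $|Z_n|\le\hat\tau/4$ for at least $p_0N$ indices. For vector weights $H=(H_n)$ put
$$\hat b(t)=\frac1N\sum_ne^{itZ_n},\qquad \hat R_H(t)=\frac{\sum_nH_n(e^{itZ_n}-1)}{\sum_ne^{itZ_n}} .$$
Up to martingale errors, the external noise multiplies the numerator and the denominator by the same factor, which then cancels.

**Estimate I.** Let $J\ge0$ be the largest integer with $256^J\gamma^k\le1$, and let $h_j=64^j\gamma^k$ for $0\le j\le J$. Put $\pi_j=2^{-j-1}$ for $j<J$ and $\pi_J=2^{-J}$. Independently of $\Delta_n$, take $\beta_n=h_j$ with probability $\pi_j$. Define
$$K_n^j=\frac{q\Delta_n}{2\pi_jh_j}\mathbf 1\{\beta_n=h_j\},\qquad K_n^{J+1}=0,\qquad H_n^j=K_n^j-K_n^{j+1}.$$
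Let $L=\lceil4/p_0\rceil$ and $u_{jl}=16^{-j}l/L$. Let $t_j$ be the first maximizer of $|\hat b(t)|$ among the points $u_{jl}/\hat\tau$, $1\le l<L$. Then
$$\hat g_k=\sum_{j=0}^J\frac{\operatorname{Im}\hat R_{H^j}(t_j)}{t_j}. \tag{3}$$
Low frequencies cause little distortion but much noise, so (3) pairs them with large perturbations.

**Estimate II** (for $0\le\rho<2$). Take $p_0=7/8$, and let $m=m_k$ be the least positive integer with $m^m\ge N^4$. Use $\beta_n=\gamma^km^{(2-\rho)/4}$ and $H_n=q\Delta_n/(2\beta_n)$. For $l=1,\dots,4m$ put
$$\varphi_l=\frac{(2l-1)\pi}{4m},\qquad u_l=\sin\varphi_l,\qquad c_l=\frac1{8m\sin^2(\varphi_l/2)} .$$
Consider polynomials $A:\mathbb C\to\mathbb C^q$ and $P:\mathbb C\to\mathbb C$ of degree at most $m$ with $A(0)=0$, $P(0)=1$ and $\max_l|P(u_l)|\le2$. Minimize over them the convex function
$$\mathcal L(A,P)=\sum_lc_l\,\|\hat R_H(u_l/\hat\tau)P(u_l)-A(u_l)\| ,\tag{4}$$
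and set $\hat g_k=\hat\tau\operatorname{Im}A'(0)$. The minimum is attained because there are $2m>m$ distinct nodes. We take the minimizer with the least Euclidean norm of coefficients.

## 4 Convergence

Let $\|\theta_0-\theta_\star\|\le D$. The letters $C,c$ denote positive constants that depend only on $r,\mu,M,G,D,R_0,\rho,\sigma,p,p_0$, and also on $q$ if $r<2$.

**Theorem 1.** *Let A.1, A.2, A.3 and N$_\rho$ hold for some $\rho\in[0,2]$. If $\rho=0$, let $p_0<p$. Then algorithm (2) with Estimate I satisfies, for all $n\ge1$,*
$$\mathrm E\sup_{n'\ge n}\|\hat\theta_{n'}-\theta_\star\|_r^{\bar\rho}\le C\Big(\frac{q^2}n\Big)^{\bar\rho/4}. \tag{5}$$
*In particular:*

*1) $\hat\theta_n\to\theta_\star$ with probability 1;*

*2) if $r=\rho$, then $\mathrm EV(\hat\theta_n)\le C(q^2/n)^{\rho/4}$ and, for every $\varepsilon>0$,*
$$\mathrm P\{V(\hat\theta_{n'})\le\varepsilon\ \ \forall n'\ge n\}\ge1-C(q^2/n)^{\rho/4}/\varepsilon;$$

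*3) if $\rho=0$, then $\mathrm Ef(\hat\theta_n)-f(\theta_\star)\le Cq/\sqrt n$.*

**Remark.** This algorithm does not use $\rho$, $\sigma$, $G$ or $D$. The order in (5) is known to be the best possible already for $F=f$ and Gaussian noise [2, 5, 6]; see also the end of Section 5.5.

The second theorem gives the exact cost of dropping the smoothness of $F(\cdot,w)$. Put
$$\psi_n=\Big(\frac{q^2}{n}\Big)^{1/4}\Big(\frac{\ln n}{\ln\ln n}\Big)^{(2-\rho)/4}.$$

**Theorem 2.** *Let $\rho\in[0,2)$. There is $n_0$, depending only on $q$ and the parameters listed above, such that for $n\ge n_0$:*

*1) Under A.1, A.2′, A.3 and N$_\rho$, with $p>7/8$ if $\rho=0$, algorithm (2) with Estimate II satisfies*
$$\mathrm E\|\hat\theta_n-\theta_\star\|_r^{\bar\rho}\le C\psi_n^{\bar\rho}.$$

*2) Let $r=M=2$, $\mu=G=D=1$, $\theta_0=0$, $\sigma>0$ and $p\in(0,1)$. There is a law of i.i.d. noise, depending on $n$ and satisfying N$_\rho$, with the following property. For every randomized adaptive method with $2n$ measurements and output $\tilde\theta$, even one that knows this law, some problem satisfying A.1, A.2′, A.3 and $\|\theta_\star\|\le1$ has*
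$$\mathrm P\{\|\tilde\theta-\theta_\star\|\ge c\psi_n\}\ge1/4 .$$

## 5 Proof

We first bound the error of $\hat g_k$ in one series and then insert it into a recursion for $V$. The lower bound comes last.

### 5.1 One series

Fix a series in which all $\beta_n\le1$. For Estimate I this is any series, and for Estimate II any sufficiently late one. Let $\mathrm E_*$ be the expectation given the past at its start. Put
$$x=\theta_{k-1},\qquad B=(1+4G+2M)(1+\|x-\theta_\star\|)^2,$$
$$\Phi_n(z)=F(x+z,w_n^+)-F(x-z,w_n^-).$$
Under A.2 or A.2′ we have $|\Phi_n|\le B$ on the unit ball. Under A.2, moreover, $\nabla\Phi_n$ is bounded by $B$ and is $B$-Lipschitz there. Thus $Z_n=S_n+\xi_n$ with $S_n=\Phi_n(\beta_n\Delta_n)$, and $|Z_n|\le\zeta_n:=B+|\xi_n|$.

Let $H_n$ be a fixed function of $(\Delta_n,\beta_n)$ with zero mean and norm at most $\bar H$. The entire functions
$$b(t)=\mathrm E_*e^{itS_n},\qquad d(t)=\mathrm E_*H_ne^{itS_n}$$
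do not depend on $n$. For real $t$ we have $\|d(t)\|\le\bar H\min(2,|t|B)$, and A.3 gives
$$\begin{aligned}\mathrm E\{e^{itZ_n}\mid\mathcal F_{n-1},\xi_n\}&=e^{it\xi_n}b(t),\\ \mathrm E\{H_n(e^{itZ_n}-1)\mid\mathcal F_{n-1},\xi_n\}&=e^{it\xi_n}d(t).\end{aligned}\tag{6}$$

Let $\tilde\Delta$ be an independent vector uniform in the unit ball. For $\Psi\in C^1$ the divergence theorem gives
$$\mathrm E\{q\Delta_n\Psi(h\Delta_n)\}=h\,\mathrm E\nabla\Psi(h\tilde\Delta). \tag{7}$$
Taking $\Psi(z)=f(x+z)-f(x-z)$, we obtain
$$\Big\|\frac q{2h}\mathrm E_*\{\Delta_n\Phi_n(h\Delta_n)\}-\nabla f(x)\Big\|\le Mh. \tag{8}$$

If $\rho>0$, let $\Omega$ be the sure event and $Q=N^{-1}\sum_n\mathrm E_*\zeta_n^\rho$. If $\rho=0$, let $\Omega$ be the event that $|\xi_n|\le\sigma$ for at least $p_0N$ indices, and let $Q=(B+\sigma)^2$. In the latter case the Azuma–Hoeffding inequality gives
$$\mathrm P(\Omega^c)\le e^{-2(p-p_0)^2N}. \tag{9}$$

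The next lemma deals with the dependence of $\hat\tau$ on the data.

**Lemma.** *Let $l$ range over a finite set, and fix $c_l\ge0$ and $0<|u_l|\le1$. For each $l$ and each $t\in\{u_l,u_l/2,u_l/4,\dots\}$, let $U_n^l(t)\in\mathbb C^q$ be martingale differences with $\|U_n^l(t)\|\le\bar H_l\min(1,|t|\zeta_n)$. Put $\bar U^l=N^{-1}\sum_nU_n^l$ and*
$$X=\hat\tau\sum_lc_l\|\bar U^l(u_l/\hat\tau)\|.$$
*If $s\in\{2,4\}$ and $\rho<s$, then*
$$\mathrm E_*X^{\bar\rho}\mathbf 1_\Omega\le CQ\,\Sigma^{\bar\rho},\qquad \Sigma=N^{-1/2}\sum_lc_l\bar H_l|u_l|^{\rho/s}.$$

*Proof.* Martingale differences satisfy
$$\mathrm E_*\|\bar U\|^s\le16N^{-s/2-1}\sum_n\mathrm E_*\|U_n\|^s. \tag{10}$$
For $s=2$ this follows from orthogonality. For $s=4$, let $T$ be the sum of the terms preceding $U_n$. Expansion gives
$$\mathrm E_*\|T+U_n\|^4\le\mathrm E_*\big(\|T\|^4+8\|T\|^2\|U_n\|^2+3\|U_n\|^4\big).$$
So each step increases $(\mathrm E_*\|T\|^4)^{1/2}$ by at most $4(\mathrm E_*\|U_n\|^4)^{1/2}$, and (10) follows by the Cauchy–Schwarz inequality.

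Write $Y(\tau)=\sum_lc_l\|\bar U^l(u_l/\tau)\|$, where $\tau$ runs over $1,2,4,\dots$

If $\rho=0$, then $\hat\tau\le8(B+\sigma)$ on $\Omega$, and $\mathrm E_*Y(\tau)^2\le C\Sigma^2$ by (10). Summing $\tau^2\mathrm E_*Y(\tau)^2$ over $\tau\le8(B+\sigma)$ proves the claim.

Let $\rho>0$. If $\hat\tau>1$, more than $(1-p_0)N$ indices have $\zeta_n>\hat\tau/8$. Since also $\zeta_n\ge1$, we get $\mathrm E_*\hat\tau^\rho\le CQ$. For $0<\rho<s$, summing two geometric series gives
$$\sum_\tau\tau^\rho\min(1,y/\tau)^s\le Cy^\rho,\qquad y>0.$$
Together with (10), this yields
$$\sum_\tau\tau^\rho\,\mathrm E_*\|\bar U^l(u_l/\tau)\|^s\le CN^{-s/2}\bar H_l^s|u_l|^\rho Q.$$
Define $W^s=\sum_\tau\tau^\rho Y(\tau)^s$. By Minkowski's inequality, $\mathrm E_*W^s\le CQ\Sigma^s$. Finally $X\le\hat\tau^{1-\rho/s}W$, so Hölder's inequality gives
$$\mathrm E_*X^\rho\le(\mathrm E_*\hat\tau^\rho)^{1-\rho/s}(\mathrm E_*W^s)^{\rho/s}\le CQ\Sigma^\rho.\qquad\square$$

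In the next two subsections we prove
$$\mathrm E_*\|\hat g_k-\nabla f(x)\|^{\bar\rho}\mathbf 1_\Omega\le C\delta_k^{\bar\rho}(B^{4\bar\rho}+Q). \tag{11}$$
For Estimate I, $\delta_k=\gamma^k$ and $k\ge1$ is arbitrary. For Estimate II, $\delta_k=\gamma^km_k^{(2-\rho)/4}$ and $k$ exceeds a nonrandom threshold.

### 5.2 Accuracy of Estimate I

*The denominators.* The Fejér kernel
$$\Big|\frac1L\sum_{l=0}^{L-1}e^{ilz}\Big|^2=\frac1{L^2}\sum_{l,l'=0}^{L-1}\cos((l-l')z)$$
is nonnegative, and it is at least $1/2$ for $|z|\le1/L$. Average it over the points $z=16^{-j}Z_n/(L\hat\tau)$. By the definition of $\hat\tau$, the average is at least $p_0/2$. By the right-hand side, it is at most $1/L+|\hat b(t_j)|$. Hence
$$|\hat b(t_j)|\ge p_0/4. \tag{12}$$

*Neighboring levels.* Put $a_j(t)=\mathrm E_*K_n^je^{itS_n}$ and $d_j=a_j-a_{j+1}$. By (7), for $j\le J$,
$$a_j(t)=\frac{it}2\,\mathrm E_*\big\{\nabla\Phi_n(h_j\tilde\Delta)\,e^{it\Phi_n(h_j\tilde\Delta)}\big\}.$$
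Let $t$ be complex with $|t|\le1$ and $|\operatorname{Im}t|\le1/B$. On the unit ball, the map $z\mapsto\nabla\Phi_n(z)e^{it\Phi_n(z)}$ is bounded by $3B$ and is $6B^2$-Lipschitz. Therefore
$$\|d_j(t)\|\le3B^2\eta_j|t|,\qquad\text{where }\eta_j=h_{j+1}\ (j<J),\quad\eta_J=1. \tag{13}$$
This is the only step that needs the smoothness of $F(\cdot,w)$. Since $256^{-J}<256\gamma^k$,
$$\sum_{j=0}^J\eta_j256^{-j}\le C\gamma^k. \tag{14}$$
The sum $\sum_j\operatorname{Im}d_j'(0)$ telescopes to $\mathrm E_*K_n^0S_n$. By (8), it lies within $M\gamma^k$ of $\nabla f(x)$.

*One level.* For $0<t\le1$ define
$$U_n^j(t)=H_n^j(e^{itZ_n}-1)-d_j(t)\times\begin{cases}e^{itZ_n}/b(t),&t\le1/(2B),\\ e^{it\xi_n},&t>1/(2B).\end{cases}$$
On the complex disc $|t|\le1/(2B)$ we have $|b(t)|\ge2-e^{1/2}>1/3$. By (6), the $U_n^j(t)$ are martingale differences. Since $\|H_n^j\|\le q\,32^{-j}\gamma^{-k}$, they satisfy the bound of the Lemma with $\bar H_j=Cq\,32^{-j}\gamma^{-k}$. Write
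$$\hat R_{H^j}(t)=\bar U^j(t)/\hat b(t)+t\,\Gamma_j(t).$$
We claim that
$$\|\operatorname{Im}\Gamma_j(t_j)-\operatorname{Im}d_j'(0)\|\le CB^4\eta_jt_j^2. \tag{15}$$

If $t_j>1/(2B)$, then
$$\Gamma_j(t_j)=\frac{d_j(t_j)}{t_j\hat b(t_j)}\cdot\frac1N\sum_ne^{it_j\xi_n}.$$
By (12) and (13), both terms on the left of (15) have norm at most $CB^2\eta_j$. This suffices because $(2Bt_j)^2>1$.

For $t\le1/(2B)$ we have $\Gamma_j(t)=d_j(t)/(tb(t))$. This expression is analytic on the disc $|t|\le1/(2B)$, is bounded there by $9B^2\eta_j$, and equals $d_j'(0)$ at zero. For real $t$ it satisfies $\Gamma_j(-t)=-\overline{\Gamma_j(t)}$, so
$$\tfrac12\big(\Gamma_j(t)+\Gamma_j(-t)\big)-\Gamma_j(0)=i\big(\operatorname{Im}\Gamma_j(t)-\operatorname{Im}d_j'(0)\big).$$
The left side is analytic, is bounded by $18B^2\eta_j$, and vanishes to second order at the origin. By the maximum principle its norm is at most $18B^2\eta_j(2B|t|)^2$. This proves (15).

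*Summation.* We have $t_j\le16^{-j}$ and $1/t_j\le L16^j\hat\tau$. Hence (12), (14) and (15) give
$$\|\hat g_k-\nabla f(x)\|\le CB^4\gamma^k+C\hat\tau\sum_{j=0}^J\sum_{l=1}^{L-1}16^j\|\bar U^j(u_{jl}/\hat\tau)\|.$$
Apply the Lemma with $s=4$ to the family indexed by $(j,l)$. Here
$$\Sigma\le CN^{-1/2}q\gamma^{-k}\sum_j2^{-j}\le C\gamma^k,$$
which proves (11).

### 5.3 Accuracy of Estimate II

M. Riesz's interpolation formula [20] states that every trigonometric polynomial $T$ of degree at most $2m$ satisfies
$$T'(0)=\sum_{l=1}^{4m}(-1)^{l+1}c_lT(\varphi_l).$$
Apply it to $T(\varphi)=\Xi(\sin\varphi)$, where $\Xi$ is a vector polynomial of degree at most $2m$. We get
$$\|\Xi'(0)\|\le\sum_lc_l\|\Xi(u_l)\|. \tag{16}$$
For $l\le2m$ we have $c_l\le Cm/l^2$ and $|u_l|\le Cl/m$. The other indices are symmetric to these. Since $\rho<2$,
$$\sum_lc_l|u_l|^{\rho/2}\le Cm^{1-\rho/2},\qquad\sum_lc_l\le Cm. \tag{17}$$

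Put $\bar H=q/(2\delta_k)$. For real $|t|\le1/\hat\tau$, the choice $p_0=7/8$ gives $|\hat b(t)-1|\le1/4+2/8$. So $|\hat b(t)|\ge1/2$ and $\|\hat R_H(t)\|\le4\bar H$.

The projection in (2) ensures $B\le Ck^{2/5}$, while $m_k\asymp k/\ln k$ as $k\to\infty$. Beyond a nonrandom threshold we therefore have $\delta_k\le1$, $m\le N$ and $3B\le\sqrt m$. Then
$$\frac{B^{m+1}}{(m+1)!}\le\Big(\frac{3B}{m+1}\Big)^{m+1}\le m^{-m/2}\le N^{-2}.$$
Let $A_0(u)$ and $P_0(u)$ be the Taylor polynomials of degree $m$ of $d(u/\hat\tau)$ and $b(u/\hat\tau)$. On $[-1,1]$ their errors are at most $\bar HN^{-2}/\hat\tau$ and $N^{-2}/\hat\tau$, respectively. In particular, $(A_0,P_0)$ is admissible in (4).

Let $(A,P)$ be the minimizer and $\Xi=AP_0-A_0P$. Then $\Xi'(0)=A'(0)-A_0'(0)$. At each node $u_l$, with $\hat R=\hat R_H(u_l/\hat\tau)$,
$$\Xi=(A-\hat RP)P_0+(\hat RP_0-A_0)P.$$
Thus (16) gives
$$\|A'(0)-A_0'(0)\|\le2\mathcal L(A,P)+2\mathcal L(A_0,P_0)\le4\mathcal L(A_0,P_0).$$

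By (6), the vectors $U_n(t)=b(t)H_n(e^{itZ_n}-1)-d(t)e^{itZ_n}$ are martingale differences. Their norms are at most $4\bar H\min(1,|t|\zeta_n)$, and $\hat R_Hb-d=\bar U/\hat b$. Hence
$$\mathcal L(A_0,P_0)\le\sum_lc_l\big(2\|\bar U(u_l/\hat\tau)\|+5\bar HN^{-2}/\hat\tau\big).$$
Since $\hat\tau A_0'(0)=i\,\mathrm E_*H_nS_n$, inequalities (8) and (17) yield
$$\|\hat g_k-\nabla f(x)\|\le M\delta_k+Cm\bar HN^{-2}+8\hat\tau\sum_lc_l\|\bar U(u_l/\hat\tau)\|.$$
Our parameters satisfy $N^{-1/2}\bar Hm^{1-\rho/2}\le\delta_k$, so the second term is at most $C\delta_k$. For the third, use the Lemma with $s=2$, where $\Sigma\le C\delta_k$ by (17). This proves (11).

### 5.4 The recursion

The derivative of $|a|^r$ is Hölder continuous with exponent $r-1$ and constant $r2^{2-r}$. Also $\|\nabla f(x)\|_r\le M_r\|x-\theta_\star\|_r$. By A.1 and the choice of $\alpha$,
$$V(x-\alpha\nabla f(x))\le(1-\alpha\mu+2\alpha^rM_r^r)V(x)\le(1-\alpha\mu/2)V(x).$$

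Put $e_k=\|\theta_k-\theta_\star\|_r$ and $\kappa=1-\alpha\mu/4<\gamma$. We always have $e_k\le C(k+1)^{1/5}$. Once $R_0k^{1/5}\ge D$, the set $\Theta_k$ contains $\theta_\star$, and the projection does not increase $V$. (For $r<2$ it acts coordinatewise.) Hence
$$e_k\le\kappa e_{k-1}+C\|\hat g_k-\nabla f(\theta_{k-1})\|.$$

Fix $\kappa<\kappa_1<\kappa_2<\gamma$. For $a,a'\ge0$ we have $(\kappa a+a')^{\bar\rho}\le(\kappa_1a)^{\bar\rho}+C(a')^{\bar\rho}$. Furthermore,
$$B^4\le C(1+e_{k-1})^8\le C(1+k^2e_{k-1}),\qquad \mathrm EQ\le C\,\mathrm EB^{\bar\rho}.$$
If $\rho=0$, then (9) and $N_k\ge\gamma^{-4k}$ give $\mathrm Ee_k^2\mathbf 1_{\Omega^c}\le C\gamma^{2k}$. By (11), the numbers $\mathcal E_k=\mathrm Ee_k^{\bar\rho}$ therefore satisfy
$$\mathcal E_k\le\big(\kappa_1^{\bar\rho}+C(k^2\delta_k)^{\bar\rho}\big)\mathcal E_{k-1}+C\delta_k^{\bar\rho}\le\kappa_2^{\bar\rho}\mathcal E_{k-1}+C\delta_k^{\bar\rho}$$
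for all $k$ beyond some $k_0$. The ratio $\delta_k/\gamma^k$ is nondecreasing, so iteration gives
$$\mathcal E_k\le\kappa_2^{\bar\rho(k-k_0)}\mathcal E_{k_0}+C\delta_k^{\bar\rho}. \tag{18}$$
If exactly $k$ series are complete after $n$ iterations, then $n<N_1+\dots+N_{k+1}\le Cq^2\gamma^{-4k}$. Thus $\gamma^k\le C(q^2/n)^{1/4}$.

For Estimate I we can take $k_0\le C$. Then $\mathcal E_k\le C\gamma^{k\bar\rho}$ for all $k\ge0$, and
$$\mathrm E\sup_{k'\ge k}e_{k'}^{\bar\rho}\le\sum_{k'\ge k}\mathcal E_{k'}\le C\gamma^{k\bar\rho}.$$
This gives (5). Statements 1)–3) follow from (5), Markov's inequality and the bound $f(x)-f(\theta_\star)\le M\|x-\theta_\star\|^2/2$. Theorem 1 is proved.

For Estimate II, $k_0$ may depend on $q$, but the first term of (18) is $o(\delta_k^{\bar\rho})$. Since $m_k\sim4\ln N_k/\ln\ln N_k$ and $N_k\le n$, we have $\delta_k\le C\psi_n$ for large $n$. This proves statement 1) of Theorem 2.

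### 5.5 The lower bound

We construct bounded laws whose means are hard to distinguish once the noise is added. Let $m$ be the largest odd integer with $(4m)^{2m+2}\le n^{1/4}$, so that $m\asymp\ln n/\ln\ln n$.

*The internal randomness.* Let $T_m$ be the Chebyshev polynomial and
$$\Psi(y)=\frac{T_m(y)^2}{m^2y}.$$
This is an odd polynomial of degree $2m-1$ with $\Psi'(0)=1$. The function
$$\hat\nu(t)=i\,\Psi\big(2m\sin(t/2m)\big)$$
is $i$ times a real sine polynomial in $t/2m$. So it equals $\int e^{its}\nu(ds)$ for a real, odd, finitely supported signed measure $\nu$ on $[-1,1]$. Its value and derivative at zero give $\int d\nu=0$ and $\int s\,\nu(ds)=1$.

For $|y|\le2m$ we have $|\Psi(y)|\le(4m)^{2m}$. Each of the at most $4m$ atoms of $\nu$ is a Fourier coefficient of $\hat\nu$, so the total variation satisfies $1\le\|\nu\|\le(4m)^{2m+1}$. For $|\epsilon|\le1/(2\|\nu\|)$,
$$\Pi_\epsilon=|\nu|/\|\nu\|+\epsilon\nu$$
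is a probability law with mean $\epsilon$, and $\Pi_\epsilon\ge\Pi_0/2$.

On $[-1/2,1/2]$ we have $|T_m^{(j)}|\le Cm^j$ for $j\le3$. Use $T_m(y)/y=\int_0^1T_m'(sy)\,ds$ when $|y|\le1/m$, and the Leibniz rule otherwise. This gives $|\Psi^{(j)}(y)|\le Cm^{j-1}/(1+m|y|)$ for $j\le2$. By the chain rule,
$$|\hat\nu^{(j)}(t)|\le\frac{Cm^{j-1}}{1+m|t|},\qquad|t|\le\tfrac12,\quad j=0,1,2. \tag{19}$$

*The external noise.* Let $\lambda\in(0,1/2)$ be a small constant. Take independent variables $Y_0,Y_1,\iota$, where $Y_0$ has density proportional to $(\sin(z/8)/z)^4$, $Y_1$ has density proportional to $(1+z^4)^{-1}$, and $\iota$ is Bernoulli with mean $\lambda m^{-\rho}$. Let the $v_n^\pm$ be independent copies of $\lambda Y$, where
$$Y=Y_0+\iota mY_1.$$
If $\rho>0$, then $\mathrm E|Y|^\rho$ is bounded uniformly in $m$ and $\lambda$. If $\rho=0$, then $\mathrm P\{|\xi_n|>\sigma\}\le2\lambda+2\mathrm P\{\lambda|Y_0|>\sigma/2\}$. In both cases N$_\rho$ holds for a sufficiently small $\lambda$, independent of $m$ and $q$.

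The characteristic function $\phi$ of $Y$ vanishes outside $[-1/2,1/2]$, because that of $Y_0$ does. Also $|\phi^{(j)}|\le\mathrm E|Y|^j\le Cm^j$ for $j\le2$.

Let $g_\epsilon=g_0+\epsilon\dot g$ be the density of $s+Y$, where $s\sim\Pi_\epsilon$ is independent of $Y$. The Fourier transform of $\dot g$ is $\hat\nu\phi$, which also satisfies (19). By Plancherel's identity,
$$\int\dot g(z)^2\big(1+(z/m)^4\big)\,dz\le Cm^{-3}.$$
Restricting to the event $\{\iota=1,\ |Y_0|\le1\}$ gives
$$g_0(z)\ge c\,m^{-\rho-1}\big(1+(z/m)^4\big)^{-1}.$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and $g_{\epsilon'}\ge g_0/2$. Hence
$$\mathrm{KL}(g_\epsilon\|g_{\epsilon'})\le2(\epsilon-\epsilon')^2\int\frac{\dot g^2}{g_0}\le Cm^{\rho-2}(\epsilon-\epsilon')^2. \tag{20}$$

*The functions.* Let $h^4=c_0q^2m^{2-\rho}/n$ with a small $c_0\le1$. For large $n$ we have $h^2\|\nu\|\le qn^{-1/4}\le1/2$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For $\omega\in\{\pm1\}^q$ put
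$$\epsilon_\omega(x)=-\frac h{\sqrt q}\langle\omega,x\rangle\,\chi(\|x\|^2/h^2).$$
Then $|\epsilon_\omega|\le h^2$, and the operator norm of $\nabla^2\epsilon_\omega$ is bounded by an absolute constant.

Let all $w_n^\pm$ be independent and uniform on $(0,1)$. Let $s(\epsilon,\cdot)$ be the quantile function of $\Pi_\epsilon$, and define
$$F_\omega(x,w)=\tfrac12\|x\|^2+\lambda\,s(\epsilon_\omega(x),w).$$
Then $f_\omega=\frac12\|x\|^2+\lambda\epsilon_\omega$ and $|F_\omega-f_\omega|\le1$. For small $\lambda$ the eigenvalues of $\nabla^2f_\omega$ lie in $[1/2,3/2]$, so A.1 and A.2′ hold with the stated constants. The minimum point is $\theta_\omega=\lambda h\omega/\sqrt q$, and $\|\theta_\omega\|\le1$.

*Testing.* Let $\mathbb P_\omega$ be the joint law of all measurements and of the method's randomization. Let $\omega^l$ be $\omega$ with coordinate $l$ reversed. A measurement at $x$ is equivalent to a draw from $g_{\epsilon_\omega(x)}$, and for every $x$,
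$$\sum_{l=1}^q\big(\epsilon_\omega(x)-\epsilon_{\omega^l}(x)\big)^2\le4h^4/q.$$
The chain rule for divergences and (20) give
$$\frac1q\sum_l\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^l})\le\frac{Cnm^{\rho-2}h^4}{q^2}=Cc_0.$$
For small $c_0$, Pinsker's inequality makes the average total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^l}$ at most $1/4$.

Take $\omega$ uniform. The expected fraction of coordinates in which $\tilde\theta$ fails to have the sign of $\omega$ is then at least $\frac12(1-\frac14)=\frac38$. So this fraction is at least $1/8$ with probability at least $1/4$. On that event,
$$\|\tilde\theta-\theta_\omega\|\ge\lambda h/\sqrt8\ge c\psi_n.$$
Some fixed $\omega$ has this property, and Theorem 2 is proved.

The same testing argument applies to $F_\omega=f_\omega$, Gaussian noise of variance $\lambda^2$, and $h^4=c_0q^2/n$ with $n\ge q^2$. The divergence in (20) becomes $(\epsilon-\epsilon')^2/2$. This recovers the known lower bound $c(q^2/n)^{1/4}$ under A.2.

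## 6 Conclusions

Under A.1–A.3, the tails of the external noise do not affect the optimal order of accuracy. The Gaussian order is attained with any positive moment, and also when the noise is bounded only with a small conditional probability. When only the mean loss is smooth, heavy tails have an unavoidable cost, and Theorem 2 gives its exact order.

These results concern the modified update (2), not the linear recursion of [1]. We have not optimized the dependence of the constants on $p$, $M/\mu$ or $D$. The exact rate under A.2′ and N$_0$ with $p\le7/8$ remains open.
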